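# On the Sharp Time Scale of Equilibrium Mismatch for Learned Interatomic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine-learned interatomic potentials (MLIPs) are fitted on thermal configurations and then used in long simulations. Ananth and Yue showed that errors exponentially small in the dimension can produce a completely wrong distribution as $t\to\infty$. We prove that this failure occurs in an explicit finite time, already for nearest-neighbour models, and we determine the optimal exponent of that time. Let $\varepsilon$ be the $L^p$ error, let $\kappa>1$ bound the curvature of the error relative to the softest mode of the target, and put $\theta=p\kappa/(\kappa-1)$. For unconstrained models of any harmonic crystal, the worst-case time to failure is $\varepsilon^{-\theta+o(1)}$ in every dimension. For finite-range models of harmonic crystals with $N$ atoms on a $D$-dimensional lattice and per-atom error $\varepsilon$, it is $\varepsilon^{o(1)}\max\{\varepsilon^{-\theta}/N,\varepsilon^{-\theta/(D+1)}\}$, uniformly in $N$. After this time our example has displaced almost every atom, whatever the initialization. Before it, every model in the class gives accurate dynamics when started from the perfect lattice.

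## 1 Introduction

An MLIP is trained to reproduce reference energies and forces. It is then trusted over many time steps, often in a cell much larger than those used in training. Ananth and Yue [1] proved that this trust can be misplaced. In dimension $d$, their equilibrium-mismatch theorem [1, Theorem 4.3] gives a smooth potential with a dimension-free Hessian bound and errors $e^{-\Omega(d)}$. Its Boltzmann law is at total variation distance $1-e^{-\Omega(d)}$ from the target.

That theorem concerns only the limit $t\to\infty$, as [1, Remark F.3] points out. Its spurious well involves all coordinates at once, and its error is small because $d$ is large. The local variant [1, Appendix H] is also asymptotic in time. It rests on further hypotheses, and its error bound improves only as the receptive field grows.

This leaves a basic question: *for how long does an error of size $\varepsilon$ keep a simulation correct?* Our contributions are as follows.

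- **Mismatch in finite time.** A nearest-neighbour model with arbitrarily small per-atom error displaces almost every atom within a time bounded independently of system size (Theorem 1).
- **Optimal exponents.** We prove matching guarantees for unconstrained models (Theorem 4) and finite-range models (Theorem 5). In a large three-dimensional crystal with mean-square force error $\varepsilon^2$, the time is $\varepsilon^{-\kappa/(2\kappa-2)+o(1)}$. The exponent tends to $1/2$ as $\kappa$ grows.
- **General targets.** Stationary mismatch holds for every confining target in every dimension, without the concentration assumption of [1] and with an arbitrarily small increase in the Hessian bound (Proposition 3).

As in [1], the failures are worst-case constructions. The guarantees apply to every model in the stated classes.

## 2 Related work

Lee, Lu and Tan [10, Appendix D] gave a one-dimensional Gaussian target and a Lipschitz score with arbitrarily small $L^2$ error and a wrong stationary law. Cao, Chen, Sridharan and Wu [3] proved high-dimensional trapping and long-time failure for overdamped Langevin dynamics. These results were extended in [1] to conservative forces and kinetic dynamics. Gu, Tian, Yang and Zhu [7] showed that an $L^p$-accurate score alone is insufficient for any sampling algorithm. Our one-body term is a distant second well of the kind used in [7, 10].

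In the other direction, [10] gives guarantees over moderate times from a warm start. From a stationary start, Girsanov's theorem bounds the relative entropy by $O(t\varepsilon^2)$; see Koehler, Lee and Vuong [8, Section 4.1]. This certifies times up to $\varepsilon^{-2}$. Theorem 4 shows that any curvature bound gives a strictly larger exponent for strongly convex targets. To our knowledge, neither sharp exponent was known.

Several ideas in the proofs are classical. The division by $D+1$ is the Kolmogorov–Johnson–Mehl–Avrami mechanism of nucleation and growth, established for kinetic Ising models by Dehghanpour and Schonmann [5] and Cerf and Manzo [4]. Crossing a barrier along a reversed relaxation path comes from Freidlin–Wentzell theory [6]. Bounding escape by an equilibrium flux is the idea of transition state theory. Weighted energies and finite propagation speed for oscillator lattices go back to [9, 11], and Lyapunov functions with a position–velocity cross term are standard [12].

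## 3 Background

### 3.1 Setup and notation

We use unit masses and inverse temperature one. The reference potential is $V:\mathbb R^d\to\mathbb R$ and the learned potential is $\hat V=V+W$. Thus $W$ is the energy error and $-\nabla W$ is the force error. All potentials are smooth with bounded Hessian. We write $\pi\propto e^{-V}$ and, when it is normalizable, $\hat\pi\propto e^{-\hat V}$. All $L^p$ norms are taken under $\pi$. Throughout, $p>1$, $\kappa>1$ and
$$\theta=\frac{p\kappa}{\kappa-1}.$$

### 3.2 Ensemble sampling

The simulation follows the Langevin equation
$$dx_t=v_t\,dt,\qquad dv_t=-\nabla\hat V(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dB_t, \tag{1}$$
where $\gamma>0$ and the Brownian motion is independent of the initial state. The law of $x_t$ is $\hat\pi_t$. An *equilibrium start* draws $(x_0,v_0)$ from $\Pi=\pi\otimes\mathcal N(0,I)$. A *lattice start* takes $x_0=0$ and $v_0\sim\mathcal N(0,I)$.

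### 3.3 Harmonic crystals and local models

A harmonic crystal is $V(x)=\frac12x^\top Kx$ with $K\succ0$. Rescaling space and time lets us take $K\succeq I$. The Einstein crystal has $K=I$.

For local models, the atoms are indexed by $(\mathbb Z/n\mathbb Z)^D$, with graph distance $|i-j|$ and adjacency $i\sim j$. There are $N=n^D$ atoms, with displacements $x_i\in\mathbb R^3$. A potential has *range* $r$ if its Hessian block $(i,j)$ vanishes whenever $|i-j|>r$. Sums of site energies with a finite receptive field have finite range.

For large $N$, even a slight change of spring constant makes the total variation distance nearly one. We therefore also use the per-atom distance
$$d_{\rm at}(\mu,\mu')=\inf\ \mathbb E\,\frac1N\sum_i\min\{1,|x_i-x_i'|\}\ \le\ \mathrm{TV}(\mu,\mu'),$$
where the infimum is over couplings. The critical time will be
$$T_\star=\max\Big\{\frac{\varepsilon^{-\theta}}N,\ \varepsilon^{-\theta/(D+1)}\Big\},\qquad\text{which solves}\qquad T_\star\min\{N,T_\star^D\}=\varepsilon^{-\theta}. \tag{2}$$

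## 4 Results

We first construct the failures and then show that they cannot occur sooner. Below, $\eta>0$ is arbitrarily small.

| Result | Target | Model | Conclusion |
|---|---|---|---|
| Theorem 1 | Einstein crystal | Nearest-neighbour | Can fail after $\varepsilon^{-\eta}T_\star$ |
| Corollary 2 | Harmonic | Unconstrained | Can fail after $\varepsilon^{-\theta-\eta}$ |
| Proposition 3 | Confining | Unconstrained | Wrong equilibrium at any error level |
| Theorem 4 | Strongly convex | Unconstrained | Accurate until $\varepsilon^{-\theta+\eta}$ |
| Theorem 5 | Harmonic, finite range | Finite range | Accurate until $\varepsilon^{\eta}T_\star$ |

### 4.1 Equilibrium mismatch in finite time

**Theorem 1.** *Fix $D,\gamma,p,\kappa$ and $\eta>0$, and let $V(x)=\frac12|x|^2$. There is $\varepsilon_0>0$, independent of $N$, with the following property. For each $\varepsilon\le\varepsilon_0$ there is a potential $W$ with $\sup_x\|\nabla^2W(x)\|_{\rm op}\le\kappa$, built from a one-body term and a nearest-neighbour pair term that are the same at every site and for every $N$, such that:*

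*(i) $\frac1N\|W\|_{L^p}\le\varepsilon$ and $\max_i\|\nabla_iW\|_{L^p}\le\varepsilon$. Given $J$ samples from $\pi$, with probability at least $1-JN\varepsilon^p$ the error $W$ vanishes near all of them.*

*(ii) $\mathrm{TV}(\hat\pi,\pi)\ge1-\varepsilon^N$.*

*(iii) For every initial law with $m_0:=\max_i\mathbb E(|x_i(0)|+|v_i(0)|)<\infty$,*
$$\mathrm{TV}(\hat\pi_t,\pi)\ge d_{\rm at}(\hat\pi_t,\pi)\ge1-\varepsilon\qquad\text{for all }t\ge\varepsilon^{-\eta}T_\star+C_\gamma\log(2+m_0).$$

Taking $\varepsilon=e^{-d}$ gives the separation of [1, Theorem 4.3] at an explicit time and with a local model. One can also fix $\varepsilon$ and let $N\to\infty$, and the failure time stays bounded. In this lattice setting, a fixed receptive field puts no floor on the error behind which a wrong phase can hide.

**Corollary 2.** *Fix $\gamma,p,\kappa,\eta$, and let $\varepsilon$ be sufficiently small. For every $d\ge1$ and every harmonic crystal with $\lambda_{\min}(K)=1$, there is $W$ with $\sup\|\nabla^2W\|_{\rm op}\le\kappa$ and $\|W\|_{L^p},\|\nabla W\|_{L^p}\le\varepsilon$ such that, for every initial law,*
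$$\mathrm{TV}(\hat\pi_t,\pi)\ge1-\varepsilon\qquad\text{for all }t\ge\varepsilon^{-\theta-\eta}+C_\gamma\log\big(2+\mathbb E(|x_0|+|v_0|)\big).$$

**Proof sketch:** The loss does not see displacements beyond $R$, where $e^{-R^2/2}\approx\varepsilon^p$. At that point the restoring force is $R$, and the curvature bound lets it decrease at rate at most $\kappa-1$. The learned energy must therefore climb a further $R^2/(2\kappa-2)$, making a barrier of total height $\theta\log(1/\varepsilon)$. Each atom crosses it at rate about $\varepsilon^\theta$.

A pair term with small curvature lets an atom that has crossed pull its neighbours across in constant time. A given atom is then lost once a crossing occurs in its backward light cone, whose volume is of order $t\min\{N,t^D\}$. This explains (2). The proofs are in Appendices B and C.

### 4.2 Equilibrium mismatch for general targets

Call $V$ *confining* if it satisfies [1, Assumption F.1] with $\inf V=0$. That is, $\sup\|\nabla^2V\|_{\rm op}\le L$ and, for some $a\in(0,1)$ and $b\ge0$,
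$$\tfrac12\langle x,\nabla V(x)\rangle\ge aV(x)+\tfrac{\gamma^2a(2-a)}{8(1-a)}|x|^2-b. \tag{3}$$

**Proposition 3.** *Let $V$ be confining on $\mathbb R^d$, $d\ge1$. Fix $p$, $\varepsilon>0$ and a finite training set. There is $\hat V\ge0$ that equals $V$ near the training set, inherits every orthogonal symmetry of $V$, and satisfies*
$$\sup\|\nabla^2\hat V\|_{\rm op}\le L+\varepsilon,\qquad\|W\|_{L^p},\|\nabla W\|_{L^p}\le\varepsilon,\qquad\mathrm{TV}(\hat\pi,\pi)\ge1-\varepsilon .$$
*The dynamics (1) is geometrically ergodic, and $\hat\pi_t\to\hat\pi$ in total variation from every initial law.*

This elementary statement, proved in Appendix D, extends the Gaussian example of [10]. With $p=d$ and $\varepsilon=e^{-d}$ it gives parts (i)–(iii) of [1, Theorem 4.3] without their Assumption F.2. It does not retain their additional bound $\|W\|_\infty=O(d)$.

### 4.3 Sufficient conditions

The next theorem shows that the exponent in Corollary 2 is optimal.

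**Theorem 4.** *Suppose that $\nabla^2V\succeq I$, $\nabla^2W\succeq-\kappa I$ and $\|W\|_{L^p},\|\nabla W\|_{L^p}\le\varepsilon\le\frac12$. From an equilibrium start, for all $t\ge0$,*
$$\mathrm{TV}(\hat\pi_t,\pi)\le C\varepsilon+t\,\varepsilon^{\theta}e^{C\sqrt{\log(1/\varepsilon)}},$$
*where $C$ depends only on $p$ and $\kappa$.*

The proof (Appendix E) uses Gaussian isoperimetry to carry the barrier calculation to every dimension. Its hypothesis concerns the total error, which grows with system size. The following result needs only the per-atom force error.

**Theorem 5.** *Let $V=\frac12x^\top Kx$ and $W$ have range $r$, with $I\preceq K\preceq LI$ and $-\kappa I\preceq\nabla^2W\preceq LI$. Suppose that $\max_i\|\nabla_iW\|_{L^p}\le\varepsilon$. For each $\eta>0$ there are $c,C,\varepsilon_0>0$, depending only on $D,r,L,\gamma,p,\kappa,\eta$, such that for $\varepsilon\le\varepsilon_0$, every $N$ and every $t\le\varepsilon^\eta T_\star$:*

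*(i) From a lattice start, $d_{\rm at}(\hat\pi_t,\pi)\le\varepsilon^c+Ce^{-ct}$.*

*(ii) From an equilibrium start, if $\kappa>D+1$, then $d_{\rm at}(\hat\pi_t,\pi)\le\varepsilon^c$.*

The term $Ce^{-ct}$ is the equilibration error of the true dynamics. Part (i) shows that the time in Theorem 1(iii) is optimal up to $\varepsilon^{o(1)}$ for every $N$, $\gamma$, $p$ and $\kappa>1$. Neither many-body terms nor a longer fixed range can make the exponent worse. The proof (Appendix F) establishes the barrier for an energy localized around each atom and takes a union bound over the light cone.

**Remark.** Part (ii) uses $\kappa>D+1$ to ensure that no atom in the light cone starts where the force is uncontrolled. We do not determine the local time scale from an equilibrium start when $\kappa\le D+1$.

## 5 Conclusion

Energy-and-force matching does not control the learned equilibrium, but with a curvature bound it controls the simulation for a time polynomial in $1/\varepsilon$. We have found the sharp exponent: $\theta$ for unconstrained models, and $\theta/(D+1)$ for local models in large cells. The loss in large cells occurs because one rare excursion can convert the whole crystal.

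Our local results concern atoms attached to lattice sites. They do not cover the permutation- and $E(3)$-invariant particle systems of [1, Appendix H]. The sharp time for such systems, and for anharmonic crystals, remains open.

## A Technical preliminaries

We use three standard facts.

**Lemma A.1 (Gaussian shifts).** *If $\mu$ is a centred Gaussian measure, $A=-A$, and $h$ has Cameron–Martin norm $\|h\|$, then $\mu(A+h)\ge e^{-\|h\|^2/2}\mu(A)$.*

This follows from the Cameron–Martin formula and Jensen's inequality.

**Lemma A.2 (Isoperimetry [2]).** *Let $\nabla^2V\succeq I$, and let $\bar\Phi$ be the standard Gaussian tail function. If $\pi(A^c)\le\bar\Phi(R)$, then $\pi(\operatorname{dist}(\cdot,A)>s)\le\bar\Phi(R+s)$ for all $s\ge0$.*

**Lemma A.3 (Subinvariance).** *Let $P_t$ be the semigroup of (1). The possibly infinite measure $\hat\Pi=e^{-W}\Pi$ satisfies $\hat\Pi P_t\le\hat\Pi$.*

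Indeed, both the Hamiltonian flow and the Ornstein–Uhlenbeck velocity flow preserve $\hat\Pi$. Since the force is Lipschitz, their splitting scheme converges in law to (1) from every starting point. Fatou's lemma, applied to nonnegative continuous test functions of compact support, gives the claim.

## B The one-atom lemmas

Fix $k\in(1,\kappa)$ and $\sigma\in(0,1)$, and put
$$\Delta=\frac{(1+\sigma)^2k}{2(k-1)}.$$
Let $M$ be a large parameter. In Appendices B and C, the constants $c,C$ do not depend on $M$, $\varepsilon$ or $N$.

Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$G''(y)=k\,\vartheta\big(\tfrac{y-1}\sigma\big)\vartheta(M-y),\qquad G(0)=G'(0)=0,\qquad u(y)=\tfrac12y^2-G(y).$$
Then $G=0$ on $(-\infty,1]$, $0\le G'\le kM$, and $1-k\le u''\le1$. For large $M$ the function $u$ has the following shape.

- On $(-\infty,M-1]$, $u'$ is concave, independent of $M$, and at most $y-k(y-1-\sigma)_+\le2$. Its zeros there are $0$ and a point $y_s>1$. Integrating the bound gives $u(y_s)\le\Delta$.
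- On $[M-1,M]$ we have $u'\le-cM$. Also $u(M)<0$.
- On $[M,\infty)$ we have $u'(y)=y-y_w$, where $y_w=G'(M)\ge k(M-3)\ge(1+c)M$.

Write $z=(y,q)$ and $z_w=(y_w,0)$. For a fixed $\bar f$ independent of $M$, consider
$$dy=q\,dt,\qquad dq=\big(-u'(y)-\gamma q+f(t)\big)dt+d\xi_t, \tag{B.1}$$
where $f$ is measurable with values in $[0,\bar f]$ and $\xi$ is continuous. By Gronwall's inequality, on bounded time intervals the solution is Lipschitz in $z_0$ and in the supremum norm of $\xi-\xi_0$, uniformly in $f$. Call $\xi$ *moderate* if $|\xi_s-\xi_t|\le\sqrt M$ whenever $|s-t|\le1$.

For a small $\zeta\in(0,1)$ depending only on $\gamma$, set
$$\mathcal E(z)=u(y)+\tfrac12q^2+\zeta qu'(y),\qquad\mathcal C=\{\mathcal E<\sqrt M,\ y>M/3\}.$$
Note that $\mathcal E(z)\to\infty$ as $|z|\to\infty$.

**Lemma B.1.** *There is $E_0$, independent of $M$, and for large $M$ there is a time $t_1$, such that the following hold for every $f$.*

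*(a) If $\xi$ is moderate, then $|z_t|\le Ce^{-ct}|z_0|+CM$. If also $|z_0-z_w|\le\sqrt M$, then $y_t\ge M$ for all $t$.*

*(b) If $\xi=0$, then $\mathcal E(z_t)\le\max\{\mathcal E(z_0),E_0-1\}$. If also $|z_0|\le M^2$, then $\mathcal E(z_t)\le E_0-1$ for $t\ge t_1$.*

*(c) If $\xi=0$ and $z_0\in\mathcal C$, then $|z_t-z_w|\le C$ for some $t\le t_1$.*

*Proof.* Equation (B.1) is a damped harmonic oscillator forced by $(G'(y)+f)dt+d\xi$. In the variation-of-constants formula, integration by parts on unit intervals bounds the contribution of a moderate $\xi$ by $C\sqrt M$. This gives the first bound in (a). While $y\ge M$, the difference $z-z_w$ obeys the same formula without $G'$. Hence $|z_t-z_w|\le C\sqrt M<y_w-M$, and $y$ cannot return to $M$.

Now let $\xi=0$. For small $\zeta$,
$$\dot{\mathcal E}=-(\gamma-\zeta u'')q^2-\zeta u'^2-\zeta\gamma qu'+f(q+\zeta u')\le-\tfrac\gamma2q^2-\tfrac\zeta2u'^2+\bar f(|q|+|u'|).$$
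So there is $A\ge1$, independent of $M$, such that
$$\dot{\mathcal E}\le-c\max\{1,|q|\}\quad\text{outside }\mathcal K=\{q^2+u'(y)^2\le A^2\}. \tag{B.2}$$
For large $M$, the set $\mathcal K$ consists of a compact set $\mathcal K_0$ independent of $M$ and the disc of radius $A$ about $z_w$. We have $|\mathcal E|\le C$ on $\mathcal K_0$, and $\mathcal E\le u(y_w)+A^2\le A^2$ on the disc. Choose $E_0$ so that $\mathcal E\le E_0-1$ on $\mathcal K$.

Since $\mathcal E$ is bounded below, (B.2) gives a time $t_1$ by which every solution from the bounded set $\{|z|\le M^2\}\cup\mathcal C$ meets $\mathcal K$. As $\mathcal E$ decreases outside $\mathcal K$, (b) follows.

For (c), suppose that the first visit to $\mathcal K$ is in $\mathcal K_0$. Then $y$ has travelled at least $M/3-C$. By (B.2), on arrival $\mathcal E\le\sqrt M-c(M/3-C)$, which is below $\min_{\mathcal K_0}\mathcal E$ for large $M$. So the first visit is in the disc. ∎

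**Lemma B.2.** *For large $M$ there are $\varrho_1>0$ and finitely many controls $h\in L^2([0,t_h])$, each of cost $\frac1{4\gamma}\int h^2\le\Delta+\sigma$, with the following property. To each $z_0\in Z=\{\mathcal E\le E_0,\ y\le M/3\}$ one can measurably assign one of these controls so that, if $f=0$ and*
$$\sup_{t\le t_h}\Big|\xi_t-\xi_0-\int_0^th\Big|\le\varrho_1,$$
*then $y_t<M/2$ on $[0,t_h]$ and $z_{t_h}\in\mathcal C$.*

*Proof.* The conclusions are open conditions and $Z$ is compact. It therefore suffices to find, for each $z_0$, a control that works when $\xi_t=\int_0^th$.

Call a solution with $f=0$ and $\xi=0$ *free*. Along it, $u+\frac12q^2$ has derivative $-\gamma q^2$. By LaSalle's principle it converges to $(0,0)$, $(y_s,0)$ or $z_w$. A free path from $Z$ keeps $\mathcal E\le E_0<\sqrt M$. If it ever exceeds $y=M/3$, we stop it in $\mathcal C$ before it reaches $M/2$, at zero cost.

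Otherwise it converges to $(0,0)$ or $(y_s,0)$. Two states sufficiently near the same rest point can be joined in unit time at arbitrarily small cost: interpolate by a cubic and set $h=\ddot y+\gamma\dot y+u'(y)$. For small $a>0$, the free path from $(y_s-a,0)$ converges to $(0,0)$. Its time reversal solves (B.1) with $h=2\gamma\dot y$, and any segment of the reversal costs
$$\gamma\int\dot y^2\le u(y_s-a)\le\Delta.$$
Concatenating such pieces, we reach $(y_s+a,0)\in\mathcal K_0\subset Z$ at cost at most $\Delta+\sigma$, keeping $y\le M/3$. The free path from this point has too little energy to recross $y_s$. It converges to $z_w$, so the first case applies. ∎

## C Proof of the finite-time mismatch theorem

*Proof of Theorem 1.*

**Construction:** Choose $k$ close to $\kappa$ and $\sigma$ small so that $2p(1+\sigma)(\Delta+\sigma)\le\theta+\eta/2$. We next take $M$ large, and finally $\varepsilon$ small. Set
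$$R^2=2p(1+\sigma)\log(1/\varepsilon).$$

The interval $I_0=\{y\le M:u'(y)\ge-1\}$ is compact and independent of large $M$. Fix a smooth nondecreasing $\psi\ge0$ such that $\psi'$ has compact support, $\psi'\ge3$ on $I_0$, and $|\psi''|\le(\kappa-k)/(4D)$. Put $\phi(y)=\vartheta(2y/M-1)$.

Let $y_i$ and $q_i$ be the first Cartesian components of $x_i/R$ and $v_i/R$. Define
$$W(x)=-R^2\sum_i\Big[G(y_i)+\sum_{j\sim i}\psi(y_i)\phi(y_j)\Big]. \tag{C.1}$$
Then $z_i=(y_i,q_i)$ solves (B.1) pathwise, with independent noises $\xi_i=\sqrt{2\gamma}\,B_i^{(1)}/R$ and
$$f_i=\psi'(y_i)\sum_{j\sim i}\phi(y_j)+\phi'(y_i)\sum_{j\sim i}\psi(y_j)\in[0,\bar f].$$
Here $\bar f$ is independent of $M$. Call an atom together with its neighbours a *star*. We use two properties.

- **(P1)** If $y_j\le M/2$ throughout the star centred at $i$, then $f_i=0$.
- **(P2)** If a neighbour of $i$ has $y_j\ge M$, and $y_i\le M$, then $-u'(y_i)+f_i\ge1$.

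**Regularity:** The one-body part of $\nabla^2W$ has norm at most $k$. In the pair part, the terms $\psi''\phi$ contribute at most $(\kappa-k)/2$ to each absolute row sum. The other terms contain $\phi'$ or $\phi''$ and contribute at most $C/M$. Hence $\|\nabla^2W\|_{\rm op}\le\kappa$. Since $\nabla W$ is bounded, $\hat\pi$ is well defined.

**Population errors (part (i)):** We have
$$|W|\le CMR^2\sum_i(1+|y_i|)\mathbf 1_{\{y_i>1\}},\qquad|\nabla_iW|\le CMR\sum_{|j-i|\le1}\mathbf 1_{\{y_j>1\}}.$$
The Gaussian tail gives $\|(1+|y_i|)\mathbf 1_{\{y_i>1\}}\|_{L^p}\le Ce^{-R^2/(2p)}=C\varepsilon^{1+\sigma}$. Both error bounds follow for small $\varepsilon$. Moreover, $W$ vanishes on the open set $\{\max_iy_i<1\}$, whose complement has $\pi$-mass at most $N\varepsilon^p$.

**Stationary mismatch (part (ii)):** The pair terms contribute between $0$ and $CR^2N$ to $-W$. Therefore
$$1-\mathrm{TV}(\hat\pi,\pi)\le\int\sqrt{\hat\pi\pi}=\frac{\mathbb E_\pi e^{-W/2}}{(\mathbb E_\pi e^{-W})^{1/2}}\le\big(e^{CR^2}\mathcal B\big)^N,$$
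where
$$\mathcal B=\frac{\int e^{-R^2(u+y^2/2)/2}dy}{\big(\int e^{-R^2u}dy\int e^{-R^2y^2/2}dy\big)^{1/2}}.$$
By Laplace's method, $R^{-2}\log\mathcal B\to-\frac12\min_y\big(u(y)-u(y_w)+y^2/2\big)$. The expression minimized is at least $M^2/2$ for $y\ge M$. For $y\le M$ it is at least $u(M)-u(y_w)\ge cM^2$. So for large $M$ and small $\varepsilon$ we have $e^{CR^2}\mathcal B\le e^{-R^2}\le\varepsilon$.

**Time blocks:** Say that atom $i$ is *converted* at a time when $|z_i-z_w|\le\sqrt M$. Choose $t_2$ larger than $2(1+\gamma)M^2+1$ and all the times $t_h$ of Lemma B.2. We use blocks of length $\tau=2t_1+t_2$, measuring time from the start of the block.

By the Gronwall estimate and Lemma B.1(b),(c), there is $\varrho\in(0,\min\{\varrho_1,1/2\}]$, independent of $\varepsilon$, such that the following hold on intervals of length at most $\tau$ on which the noise oscillates by at most $2\varrho$.

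- A solution starting in $\{|z|\le M^2\}$ has $\mathcal E\le E_0$ from time $t_1$ on.
- A solution starting in $\mathcal C$ is converted within time $t_1$.

Call atom $i$ *quiet* in a block if $|\xi_i(s)-\xi_i(0)|\le\varrho$ throughout. In the next two steps we assume that the atoms involved satisfy $|z|\le M^2$ during the block. The two statements above then give:

$(*)$ A quiet atom with $y\ge M/2$ at some time in $[t_1,t_1+t_2]$ is converted during the block.

**Growth:** Suppose that $i$ is quiet and a neighbour has $y_j\ge M$ throughout the block. If $y_i<M/2$ on $[t_1,t_1+t_2]$, then by (P2) the quantity $q_i+\gamma y_i$ increases there by at least $t_2-1$. This contradicts $|z_i|\le M^2$. By $(*)$, atom $i$ is converted.

**Nucleation:** Let $h$ be the control assigned to $z_i(t_1)$ by Lemma B.2, extended by zero. Take $h=0$ if $z_i(t_1)\notin Z$. Say that the star centred at $i$ *fires* if the neighbours of $i$ are quiet, atom $i$ is quiet up to time $t_1$, and
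$$\sup_{s\le\tau-t_1}\Big|\xi_i(t_1+s)-\xi_i(t_1)-\int_0^sh\Big|\le\varrho. \tag{C.2}$$

We claim that some atom of a firing star is converted. If a neighbour reaches $y\ge M/2$ during $[t_1,t_1+t_2]$, this follows from $(*)$. Suppose that none does. Since $\mathcal E(z_i(t_1))\le E_0$, the state $z_i(t_1)$ lies in $\mathcal C$ or in $Z$. In the second case, (P1), uniqueness and Lemma B.2 show that $z_i$ follows the solution with $f=0$ and lies in $\mathcal C$ at time $t_1+t_h$. In either case the remaining noise oscillates by at most $2\varrho$, and at least time $t_1$ remains. Hence $i$ is converted.

Now consider $J$ disjoint stars. Their quietness requirements are independent of each other and of the past. For small $\varepsilon$, each holds with probability at least $1/2$. Condition also on everything up to time $t_1$ and on the noise of the non-central atoms. The events (C.2) are then independent, and by Lemma A.1 each has probability at least
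$$\tfrac12e^{-R^2(\Delta+\sigma)}\ge\tfrac12\varepsilon^{\theta+\eta/2}.$$
Thus, given the past, the probability that no star fires in a block is at most
$$\big(1-\tfrac14\varepsilon^{\theta+\eta/2}\big)^J. \tag{C.3}$$
This probability bound does not use the assumption $|z|\le M^2$.

**Arbitrary initialization (part (iii)):** Let $T=\varepsilon^{-\eta}T_\star$, so that $\varepsilon^{-\eta}\le T\le\varepsilon^{-\theta-\eta}$. Fix an atom $o$ and a time $t\ge T+C_\gamma\log(2+m_0)$. Put $m=\lfloor T/(3\tau)\rfloor$, and let $\Omega$ be the ball of radius $m/4$ about $o$.

For a suitable $C_\gamma$, variation of constants gives $\mathbb E|z_j(t-T)|\le CM$ for all $j$. Let $\mathcal G$ be the event that every $j\in\Omega$ has $|z_j(t-T)|\le e^{\sqrt T}$ and moderate noise on $[t-T,t]$. Markov's inequality and the Brownian maximal inequality give
$$\mathbb P(\mathcal G^c)\le CT^D\big(Me^{-\sqrt T}+Te^{-cMR^2}\big)\le\varepsilon/4$$
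for large $M$ and small $\varepsilon$.

Divide $[t-2m\tau,t]$ into $2m$ blocks. On $\mathcal G$, Lemma B.1(a) shows that all atoms of $\Omega$ satisfy $|z|\le M^2$ in these blocks. It also shows that a converted atom keeps $y\ge M$ until time $t$.

The ball $\Omega$ contains at least $c\min\{N,m^D\}$ disjoint stars. By (2), $T\min\{N,T^D\}\ge\varepsilon^{-\theta-\eta}$. So (C.3) shows that one of these stars fires in the first $m$ blocks, except with probability $\exp(-c_M\varepsilon^{-\eta/2})$, where $c_M>0$ is independent of $\varepsilon$ and $N$.

At the end of these blocks, select an atom of $\Omega$ that was converted during them, if there is one. Select also a shortest path from it to $o$. This path lies in $\Omega$ and has at most $m/4$ edges. In each later block, advance a pointer along the path if the next atom is quiet. Each advance has conditional probability at least $1/2$. By Hoeffding's inequality, the pointer reaches $o$ except with probability $e^{-m/8}$. On $\mathcal G$, the growth step shows that every atom it reaches has been converted.

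Hence $\mathbb P(y_o(t)\ge M)\ge1-\varepsilon/2$, whereas $\pi(y_o>1)\le\varepsilon/2$. Under any coupling, the two positions of atom $o$ differ by at least $(M-1)R\ge1$ with probability at least $1-\varepsilon$. Averaging over $o$ proves (iii). ∎

*Proof of Corollary 2.* Let $e$ be a unit vector with $Ke=e$, and put $W(x)=-R^2G(\langle e,x\rangle/R)$. Under $\pi$, the coordinate $\langle e,x\rangle$ is standard Gaussian. Together with its velocity it evolves autonomously, exactly as the perturbed coordinate does in Theorem 1 with $N=1$. In that case $T_\star=\varepsilon^{-\theta}$, and the estimates above apply unchanged. ∎

## D Proof of the mismatch result for general targets

*Proof of Proposition 3.* Constants here may depend on $V$.

**Construction:** Take a smooth $\chi_0:\mathbb R\to[0,1]$, supported in $[1,4]$ and equal to one on $[2,3]$. For large $R$ put
$$\chi(x)=\chi_0\Big(\frac{\log|x|}{\log R}\Big),\qquad\hat V=(1-\chi)V\ge0.$$
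Then $\hat V=V$ unless $R\le|x|\le R^4$. Since $\chi$ is radial, the claims about symmetry and the training set follow.

**Regularity and errors:** For $|x|\ge1$ we have $V\le C|x|^2$ and $|\nabla V|\le C|x|$. Also
$$|\nabla\chi|\le\frac C{|x|\log R},\qquad\|\nabla^2\chi\|_{\rm op}\le\frac C{|x|^2\log R}.$$
The product rule gives $\|\nabla^2\hat V\|_{\rm op}\le L+C/\log R$ and $|W|+|\nabla W|\le C|x|^2\mathbf 1_{\{|x|\ge R\}}$. By (3), $V$ grows at least quadratically, so both $L^p$ errors tend to zero as $R\to\infty$.

**Stationary mismatch:** Since $\hat V=0$ on $\{R^2\le|x|\le R^3\}$, we have $\int e^{-\hat V}\to\infty$. Hence $\hat\pi(|x|\le R)\to0$, while $\pi(|x|\le R)\to1$.

Finally, $\hat V$ equals $V$ outside a compact set, so it satisfies (3) with a larger $b$. By [12, Theorem 3.2], the Langevin dynamics of a smooth nonnegative potential satisfying (3) converges geometrically to its Gibbs measure from every point. Dominated convergence handles arbitrary initial laws. ∎

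## E Proof of the unconstrained sampling guarantee

*Proof of Theorem 4.* Constants depend only on $p$ and $\kappa$. We may assume that $\varepsilon$ is small.

**Shells around the accurate region:** Let $A=\{|W|\le1,\ |\nabla W|\le1\}$, so that $\pi(A^c)\le2\varepsilon^p$. Define $R\ge1$ by $\bar\Phi(R)=2\varepsilon^p$. Then
$$R\le C\sqrt{\log(1/\varepsilon)},\qquad e^{-R^2/2}\le\varepsilon^pe^{CR}.$$
Let $s(x)=\operatorname{dist}(x,A)$. Taylor's theorem at a nearest point of $A$ gives $-W\le1+s+\kappa s^2/2$.

Put $\mu=e^{-W}\pi$, $S_j=\{j<s\le j+1\}$ and $j_\star=\lfloor R/(\kappa-1)\rfloor$. By Lemma A.2, for $0\le j\le j_\star$,
$$\mu(S_j)\le e^{CR-h(j)},\qquad h(s)=\tfrac12(R+s)^2-\tfrac\kappa2s^2.$$
On $[0,R/(\kappa-1)]$ the function $h$ increases from $R^2/2$ to $\kappa R^2/(2\kappa-2)$. Since $p>1$, we obtain
$$\sum_{j\le j_\star}\mu(S_j)\le\varepsilon^pe^{CR}\le C\varepsilon,\qquad\mu(S_{j_\star})\le\varepsilon^\theta e^{CR}. \tag{E.1}$$

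**Flux through the last shell:** Let $\nu_0=\mathbf 1_A\min\{1,e^{-W}\}\Pi$ and $\nu_t=\nu_0P_t$. The mass of $\nu_0$ is at least $1-3\varepsilon$. We have $\nu_t\le\operatorname{Law}(x_t,v_t)$, and Lemma A.3 gives $\nu_t\le\hat\Pi$.

By mollifying a function of $s$, choose a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes on $\{s\le j_\star\}$, equals one on $\{s>j_\star+1\}$, and satisfies $|\nabla\chi|\le2\cdot\mathbf 1_{S_{j_\star}}$. Along trajectories, $\frac d{dt}\chi(x_t)=\langle v_t,\nabla\chi(x_t)\rangle$. Under $\hat\Pi$ the velocity is standard Gaussian and independent of position. Since $\nu_0(\chi)=0$,
$$\nu_t(\chi)\le t\int|\langle v,\nabla\chi\rangle|\,d\hat\Pi\le2t\,\mu(S_{j_\star}).$$

**Total variation:** On $A$ we have $e^{-W}\le1+2|W|$. So, for any Borel set $E$,
$$\hat\pi_t(E)\le3\varepsilon+\mu(E\cap A)+\sum_{j\le j_\star}\mu(S_j)+\nu_t(\chi)\le\pi(E)+C\varepsilon+t\varepsilon^\theta e^{CR}.$$
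Taking the supremum over $E$ completes the proof. ∎

## F Proof of the local sampling guarantee

*Proof of Theorem 5.* We may assume that $L\ge\kappa$ and $\eta\le\theta/(2D+2)$. Then $T:=\varepsilon^\eta T_\star\ge\varepsilon^{-\eta}$. Choose $\rho\in(1-1/\kappa,1)$ and $\lambda\in(0,1)$ so that
$$\lambda^2p/\rho\ge\theta-\eta/2. \tag{F.1}$$
In case (ii) we also require $\lambda p>\theta D/(D+1)$, which is possible because $\kappa>D+1$. Put $a=1-\kappa(1-\rho)>0$.

We next choose $\zeta$ small, then $\delta\le\zeta$ small, and finally $\varepsilon$ small. The constants $c,C$ depend only on $D,r,L,\gamma,p,\kappa$. The constants $c',C'$ may also depend on $\eta,\rho,\lambda,\zeta,\delta$. None depends on $N$ or $\varepsilon$.

**Weights:** For an atom $i$, set
$$w_j=e^{-\delta(|j-i|-r)_+},\qquad S=\operatorname{diag}(\sqrt{w_j}),\qquad\langle x,y\rangle_i=\langle Sx,Sy\rangle,\qquad Q_i(x)=V(Sx).$$
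Write $\|x\|_i=|Sx|$. Then $\sum_jw_j\le C'$ and $\|x\|_i^2\le2Q_i(x)\le L\|x\|_i^2$. For any matrix $H$ of range $r$, the Schur test gives $\|SHS^{-1}-H\|\le C\delta\|H\|$. Hence
$$\big|\langle x,Hy\rangle_i-\langle Sx,HSy\rangle\big|\le C\delta\|H\|\,\|x\|_i\|y\|_i. \tag{F.2}$$

Let $\bar S=\operatorname{diag}(\sqrt{1-w_j})$. The $(j,l)$ block of $K-SKS-\bar SK\bar S$ is $K_{jl}$ multiplied by
$$\tfrac12(\sqrt{w_j}-\sqrt{w_l})^2+\tfrac12(\sqrt{1-w_j}-\sqrt{1-w_l})^2\le|w_j-w_l|.$$
It follows that $SKS\preceq(1+C\delta)K$. Under $\pi$, therefore, $2Q_i$ is a sum of independent squared standard Gaussians with coefficients at most $1+C\delta$ and total at most $C'$. The same holds for $\|v\|_i^2$. For any fixed $C$, if $\zeta$ is small, this yields
$$\mathbb E_\Pi\exp\Big(\lambda(1+C\zeta)\big(Q_i+\tfrac12\|v\|_i^2\big)\Big)\le C'. \tag{F.3}$$

**Pointwise force error:** The force error $\nabla_iW$ is an $L$-Lipschitz function of the coordinates $x_{B_i}$, where $B_i=\{j:|j-i|\le r\}$. There are at most $m=3(2r+1)^D$ of these. Their marginal under $\pi$ is Gaussian with precision matrix $I\preceq P\preceq LI$, and
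$$\tfrac12x_{B_i}^\top Px_{B_i}=\min\{V(y):y_{B_i}=x_{B_i}\}\le Q_i(x).$$

Let $e=\min\{1,|\nabla_iW(x)|\}$. The force error is at least $e/2$ on the ball of radius $e/(2L)$ about $x_{B_i}$. By Lemma A.1, this ball has probability at least $c\,e^m\exp(-Q_i(x))$. Consequently
$$\min\{1,|\nabla_iW(x)|\}^{p+m}\le C\varepsilon^p\exp Q_i(x). \tag{F.4}$$
Set $b=p\log(1/\varepsilon)-C_0$, with $C_0$ large enough that $Q_i(x)\le b$ implies $|\nabla_iW(x)|\le1$.

**Restriction to a light cone:** Fix an atom $o$, and let $\ell=C_1T$, with $C_1\ge1$ chosen below. Take a $1/\ell$-Lipschitz cutoff $\chi_j\in[0,1]$ that equals one for $|j-o|\le\ell$ and vanishes outside $\Omega=\{j:|j-o|\le2\ell\}$. Define
$$\tilde W(x)=W\big((\chi_jx_j)_j\big),\qquad\tilde V=V+\tilde W.$$
Then $\tilde W$ has the same range and Hessian bounds as $W$, and $\nabla_j\tilde W=0$ for $j\notin\Omega$.

On $B_j$, the vector $(\chi_lx_l)_l$ differs from the scalar multiple $\chi_jx$ by at most $C\sqrt{Q_j(x)}/\ell$. Also $Q_j(\chi_jx)\le Q_j(x)$ and $\ell\ge\varepsilon^{-\eta}$. Thus (F.4) gives
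$$|\nabla_j\tilde W(x)|\le\begin{cases}\varepsilon^{c'}&\text{if }Q_j(x)\le b/2,\\ 2&\text{if }Q_j(x)\le b,\\ C\big(1+\sqrt{Q_j(x)}\big)&\text{always.}\end{cases} \tag{F.5}$$

Let $z,\hat z,\tilde z$ be the phase-space processes for $V,\hat V,\tilde V$, with the same initial state and noise. Each force on atom $j$ is at most $C(1+|x_{B_j}|)$, so $\max_j\mathbb E|\tilde z_j(t)|^2\le Ce^{Ct}$. By (F.2), $\nabla\hat V$ is $C$-Lipschitz for $\|\cdot\|_o$. Moreover, $\nabla_jW=\nabla_j\tilde W$ when $|j-o|\le\ell-r$. Gronwall's inequality gives, for $t\le T$,
$$\mathbb E\|\hat z_t-\tilde z_t\|_o\le Ce^{CT}\Big(\sum_{|j-o|>\ell-r}w_j\Big)^{1/2}\le C'e^{CT-\delta\ell/4}\le\varepsilon, \tag{F.6}$$
where the weights are centred at $o$ and $C_1$ is a large multiple of $1/\delta$. By (2),
$$T|\Omega|\le C'\varepsilon^{\eta-\theta},\qquad|\Omega|\le C'\varepsilon^{-\theta D/(D+1)}. \tag{F.7}$$

**The local barrier:** Call $x$ *safe* if $Q_j(x)\le b/\rho^2$ for every $j\in\Omega$. For safe $x$ and $s\le\rho$, (F.5) gives $\|\nabla\tilde W(sx)\|_i\le C'$. For $s\in[\rho,1]$, integrate the bound $\nabla^2\tilde W\succeq-\kappa I$ from $\rho x$ to $sx$ and use (F.2). Since $C'\|x\|_i\le\delta Q_i+C'$, we get, for all $s\in[0,1]$,
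$$\langle x,\nabla\tilde V(sx)\rangle_i\ge2Q_i(x)\big(s-\kappa(s-\rho)_+-C\delta\big)-C'. \tag{F.8}$$

Define the local learned energy
$$U_i(x)=\int_0^1\langle x,\nabla\tilde V(sx)\rangle_i\,ds.$$
Evaluate (F.8) at $s=1$, and also integrate it over $s$. Because $1-\kappa(1-\rho)^2=\rho+a(1-\rho)>\rho$, for small $\delta$ every safe $x$ satisfies
$$\langle x,\nabla\tilde V(x)\rangle_i\ge aQ_i-C',\qquad\rho Q_i-C'\le U_i\le CQ_i+C'. \tag{F.9}$$
If $Q_j(x)\le b$ for all $j\in\Omega$, then (F.2) and (F.5) improve the upper bound to
$$U_i\le(1+C\delta)Q_i+C'. \tag{F.10}$$

We also need the derivative of $U_i$. By (F.2), interchanging $x$ and $v$ in $\langle x,\nabla^2\tilde V(sx)v\rangle_i$ costs $O(\delta)\|x\|_i\|v\|_i$. Therefore
$$\begin{aligned}\langle v,\nabla U_i(x)\rangle&=\int_0^1\frac d{ds}\Big[s\langle v,\nabla\tilde V(sx)\rangle_i\Big]ds+O(\delta)\|x\|_i\|v\|_i\\&=\langle v,\nabla\tilde V(x)\rangle_i+O(\delta)\|x\|_i\|v\|_i.\end{aligned} \tag{F.11}$$

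**Exit time:** Put $\mathcal H_i=U_i+\frac12\|v\|_i^2+\zeta\langle x,v\rangle_i$. For safe $x$, completing the square gives
$$\mathcal H_i\ge(\rho-\zeta^2)Q_i-C'\ge\lambda\rho Q_i-C'. \tag{F.12}$$
Let $\mathcal L$ be the generator of $\tilde z$. Since $w_j\le1$, we have $|\nabla_v\mathcal H_i|\le\|v+\zeta x\|_i$. By (F.9) and (F.11), for safe $x$,
$$\begin{aligned}\frac{\mathcal Le^{\lambda\mathcal H_i}}{\lambda e^{\lambda\mathcal H_i}}&=\mathcal L\mathcal H_i+\lambda\gamma|\nabla_v\mathcal H_i|^2\\&\le-\big((1-\lambda)\gamma-\zeta\big)\|v\|_i^2-(a\zeta-C\zeta^2)Q_i+C\zeta\|x\|_i\|v\|_i+C'\\&\le-c'\big(Q_i+\|v\|_i^2\big)+C'.\end{aligned}$$
The last step is Young's inequality, with $\zeta$ small compared with $a(1-\lambda)$. Since $\mathcal H_i\le C(Q_i+\|v\|_i^2)+C'$, it follows that
$$\mathcal Le^{\lambda\mathcal H_i}\le-e^{\lambda\mathcal H_i}+C'\quad\text{on the safe set.} \tag{F.13}$$

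Let $\mathcal G=\{\max_{j\in\Omega}Q_j(x_0)\le b\}$. In case (i) this event is certain. In case (ii), (F.3), (F.7) and the choice of $\lambda$ give
$$\mathbb P(\mathcal G^c)\le C'|\Omega|e^{-\lambda b}\le\varepsilon^{c'}.$$
In both cases, (F.10) and (F.3) give $\mathbb E[\mathbf 1_{\mathcal G}e^{\lambda\mathcal H_i(\tilde z_0)}]\le C'$.

Let $\tau$ be the first time that $\max_{j\in\Omega}Q_j(\tilde x_t)\ge b/\rho^2$. Apply Dynkin's formula with (F.13) to $e^{\lambda\mathcal H_i}$ and to $e^{t+\lambda\mathcal H_i}$, localizing and then using Fatou's lemma. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}e^{\lambda\mathcal H_i(\tilde z_{T\wedge\tau})}\big]\le C'T,\qquad\mathbb E\big[\mathbf 1_{\mathcal G\cap\{\tau>t\}}e^{\lambda\mathcal H_i(\tilde z_t)}\big]\le C'. \tag{F.14}$$
On $\mathcal G\cap\{\tau\le T\}$, the configuration at time $\tau$ is safe and some $i\in\Omega$ has $Q_i=b/\rho^2$. By (F.12), (F.14), (F.7) and (F.1),
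$$\mathbb P(\mathcal G,\ \tau\le T)\le C'T|\Omega|e^{-\lambda^2b/\rho}\le C'\varepsilon^{\eta/2}. \tag{F.15}$$

**Comparison with the true dynamics:** By (F.12) and the second bound in (F.14),
$$\mathbb P\big(\mathcal G,\ \tau>s,\ Q_j(\tilde x_s)>b/2\big)\le\varepsilon^{c'}.$$
Before $\tau$ we have $Q_j\le b/\rho^2$ for $j\in\Omega$. Using (F.5) and summing over the weights, we find
$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\{\tau>s\}}\|\nabla\tilde W(\tilde x_s)\|_o^2\big]\le\varepsilon^{c'}. \tag{F.16}$$

The difference $\tilde z-z$ starts at zero and solves a linear equation with forcing $(0,-\nabla\tilde W(\tilde x_t))$ and matrix
$$\mathcal A=\begin{pmatrix}0&I\\-K&-\gamma I\end{pmatrix}.$$
Diagonalizing $K$ shows that $\|e^{t\mathcal A}\|\le Ce^{-2ct}$. Conjugation by $S$ changes $\mathcal A$ by $O(\delta)$, so for small $\delta$ the semigroup has norm at most $Ce^{-ct}$ for $\|\cdot\|_o$. Variation of constants and (F.16) yield
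$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\{\tau>t\}}\|\tilde z_t-z_t\|_o\big]\le\varepsilon^{c'}.$$
Together with (F.6), (F.15) and the bound on $\mathbb P(\mathcal G^c)$, this shows that
$$\mathbb E\min\{1,|\hat x_o(t)-x_o(t)|\}\le\varepsilon^{c'}\qquad(t\le T).$$
Averaging over $o$ gives $d_{\rm at}(\hat\pi_t,\operatorname{Law}(x_t))\le\varepsilon^{c'}$.

In case (ii), $\operatorname{Law}(x_t)=\pi$. In case (i), couple $z$ synchronously with an equilibrium solution. The bound on $e^{t\mathcal A}$ makes their mean squared distance at most $CNe^{-4ct}$, so $d_{\rm at}(\operatorname{Law}(x_t),\pi)\le Ce^{-2ct}$. The triangle inequality completes the proof. ∎
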